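# Dependent Rounding below the Factor Two: Unrelated Machines with a Gap between Long and Short Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop two rounding schemes that give a guarantee to every user simultaneously, and apply them to makespan minimization on unrelated parallel machines. Our results concern *separated* instances. In these, each job is either long on every machine that can run it or short on every such machine. Long jobs take more than half of the target makespan $T$, and on each machine the two classes are at least $\kappa T$ apart. The processing times are otherwise arbitrary. We obtain, in expected polynomial time:

- a schedule of all jobs with makespan $(2-\Omega(\kappa^{17}))T$ for any separated instance whose optimum is at most $T$, although the configuration LP cannot certify any factor below 2 on this class; and
- an approximation ratio of $2-\Omega(k^{-17})$ for restricted assignment with $k$ distinct job sizes. To our knowledge, a polynomial-time ratio bounded away from 2 was known only for $k\le 2$.

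We do not obtain a ratio below 2 for instances without a gap.

## 1 Introduction

Rounding a fractional schedule usually costs each machine one extra job, and the difficulty lies in making this job affordable. Suppose job $j$ takes time $p_{ij}\in\mathbb Z_{>0}\cup\{\infty\}$ on machine $i$, and let $OPT$ be the least possible makespan. Lenstra, Shmoys & Tardos [15] find a schedule of makespan at most $2\cdot OPT$.

Gandhi, Khuller, Parthasarathy & Srinivasan [11] asked for which pairs $(p,\lambda)$ one can schedule each job with probability $p$, within makespan $\lambda\cdot OPT$. Their weighted dependent rounding gets below $\lambda=2$ by giving up $p=1$, and they close by asking for the approximability threshold of the problem. A recent conditional lower bound [20] excludes every constant ratio below 2 in polynomial time. This raises the question of which features of an instance are responsible for the factor 2. We show that a pair $(1,2-\Omega(1))$ is achievable on a broad class of instances.

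Fix a target $T$, and call $(i,j)$ *admissible* if $p_{ij}\le T$. For $0<\kappa\le 1/2$, a *$\kappa$-separation at $T$* consists of a partition of the jobs into *long* and *short* ones, and a threshold $t_i\in(T/2,T]$ for each machine, with the following properties.

**(S1): Long jobs.** If $j$ is long and $(i,j)$ is admissible, then $p_{ij}\ge t_i$.

**(S2): Short jobs.** If $j$ is short and $(i,j)$ is admissible, then $p_{ij}\le t_i-\kappa T$.

A short job may take most of the available time on one machine and a negligible amount on another.

**Theorem 1.1** *There are an absolute constant $c_0>0$ and a randomized algorithm with the following guarantee. Given an instance, a target $T$ and a $\kappa$-separation at $T$, the algorithm either correctly reports that $OPT>T$, or schedules all jobs with makespan at most $(2-c_0\kappa^{17})T$. Its expected running time is polynomial in the input size and $1/\kappa$.*

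In the *restricted assignment* problem, $p_{ij}\in\{p_j,\infty\}$. Here a gap is automatic if there are few sizes.

**Corollary 1.2** *The following ratios are achievable in expected time polynomial in the input size and in $1/\kappa$ or $k$, respectively.*

*(i) The ratio $2-c_0\kappa^{17}$, on instances that have a $\kappa$-separation at $OPT$ with the same threshold on all machines. Only $\kappa$ needs to be known.*

*(ii) The ratio $2-c_0(2k+2)^{-17}$, for restricted assignment with at most $k$ distinct job sizes in each interval $(a,2a]$.*

The usual relaxations cannot yield Theorem 1.1, as an example shows. Take machines $u_1,\dots,u_n,w_1,\dots,w_n$ with $n\ge2$, and one long job that takes time 1 on each $u_a$. For each $a$, add $n$ short jobs that take time $1/n$ on $u_a$ and $1/2$ on $w_a$. This instance has a $\frac12$-separation at $T=1$. The configuration LP is feasible: $u_a$ takes the long job with probability $1/n$ and its short jobs otherwise, while $w_a$ takes one of these short jobs at random. Yet every schedule has makespan at least $2-3/n$.

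Our approach is as follows. Standard rounding already beats 2 on a machine whose fractional share of long jobs is zero, or is at least some constant. So it suffices to concentrate the tiny shares into constant ones. A machine whose share grows must pass short jobs to other machines, and these may have no room. Our first scheme bars a few machines from long jobs, so that they can receive such transfers. Our second scheme rounds the shares so that every chosen machine completes nearly all of its transfer, while no receiver is overloaded by much.

**Organization of the paper.** Section 2 presents the two rounding schemes, which do not refer to scheduling. Section 3 proves Theorem 1.1, and Section 4 derives Corollary 1.2. Section 5 discusses related work, including the origin of several ingredients, and states what remains open.

## 2 Two Dependent Rounding Schemes

### 2.1 A directed cut that is good for all users

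We first recall the floating-variable method of Beck & Fiala [6], applied to one class of variables at a time.

**Lemma 2.1** *Let the variables $z_v\in[0,1]$ be partitioned into $K$ classes. Let $F_1,F_2,\dots$ be explicitly given polynomials, each of which is affine in any one class when the other classes are fixed. Suppose that $\sum_r|\partial F_r/\partial z_v|\le\Delta$ throughout the cube, for every $v$. Then any point of the cube can be rounded in polynomial time to a 0/1 point, changing each $F_r$ by at most $K\Delta$.*

**Proof:** Round the classes in turn. Within a class, call a variable *floating* if it lies in $(0,1)$. Call $F_r$ *live* if the absolute values of its coefficients on floating variables add up to more than $\Delta$. There are fewer live functions than floating variables. So we can move the floating variables, keeping all live functions fixed, until one of them reaches 0 or 1. Once a function is no longer live, it changes by at most $\Delta$ during the rest of this class. □

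Now let $F\subseteq V$ be finite sets. Suppose we have weights $\omega_{uw}\ge0$ for $u\in V$ and $w\in F$, with $\omega_{uu}=0$. Write $\omega(u,Z)=\sum_{w\in Z}\omega_{uw}$, and assume $\omega(u,F)\le1$. Each user $r$ has a vector $y^r\in\mathbb R_{\ge0}^V$.

**Lemma 2.2** *Suppose that $\sum_r\big(y^r_w+\sum_u y^r_u\omega_{uw}\big)\le\Delta$ for every $w\in F$. For any $q\in[0,1]$, we can find in polynomial time a set $Z\subseteq F$ such that, for every $r$,*
$$y^r(Z)\le q\,y^r(V)+8\Delta,\qquad \sum_{u\notin Z}y^r_u\,\omega(u,Z)\ge\frac{q(1-q)}2\sum_{u}y^r_u\,\omega(u,F)-8\Delta .$$

**Proof:** We start with the majority coloring of [14]. Order $V$ arbitrarily. In a forward pass, give each vertex a first bit so that at most half of its weight to earlier vertices goes to vertices with the same bit. In a backward pass, choose a second bit in the same way with respect to later vertices. This defines four colors $\chi(u)$, and each vertex sends at least half of its weight to other colors.

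Set $z_w=q$ for $w\in F$, and fix $z_u=0$ for $u\notin F$. For each $r$, consider the two functions
$$\sum_u y^r_uz_u\qquad\text{and}\qquad \sum_{u,w:\ \chi(u)\ne\chi(w)}y^r_u\,\omega_{uw}\,(1-z_u)\,z_w .$$
They are affine in each color class. For each variable, the absolute partial derivatives of all these functions add up to at most $2\Delta$. Initially, the first function is at most $q\,y^r(V)$, and the second is at least $\frac12q(1-q)\sum_uy^r_u\,\omega(u,F)$. Apply Lemma 2.1, and let $Z$ consist of the vertices rounded to 1. □

### 2.2 Weighted rounding with partial service

We are given a set $O$ of *options*, partitioned into groups, and a set $W$ of resources. Option $o$ has a fractional multiplicity $y_o\ge0$. Each copy of $o$ asks for an amount $a_{ow}\ge0$ of resource $w$, and this request is worth $g_{ow}\ge0$ to it. We assume
$$\sum_w g_{ow}\le1\quad\text{for all }o,\qquad\qquad \sum_o y_oa_{ow}\le1\quad\text{for all }w. \tag{1}$$
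No bound on $\sum_w a_{ow}$ is assumed, so Lemma 2.1 does not apply. We compensate by serving each option only on a set $W_o\subseteq W$ that carries nearly all of its worth.

**Theorem 2.3** *There is an absolute constant $C\ge1$ such that the following holds for $0<\epsilon\le1$ and $\alpha=(\epsilon/C)^5$. If (1) holds and all $a_{ow}\le\alpha$, we can find integers $0\le Y_o\le\lceil y_o\rceil$ and sets $W_o\subseteq W$ with these properties:*

*(Q1) every group $G$ has $\sum_{o\in G}Y_o\ge\sum_{o\in G}y_o-2$;*

*(Q2) every resource $w$ has $\sum_{o:\,w\in W_o}Y_oa_{ow}\le1+\epsilon$;*

*(Q3) every option $o$ has $\sum_{w\notin W_o}g_{ow}\le\epsilon$.*

*The expected running time is polynomial in the input size, $\sum_oy_o$ and $1/\epsilon$.*

We use two standard facts.

- *Bounded differences* [17]. If changing any one of $n$ independent variables changes $f$ by at most $d$, then $\Pr[f-\mathbf E f>\tau]\le\exp(-2\tau^2/(nd^2))$.
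- *The algorithmic local lemma* [18]. Consider finitely many events, each determined by some of a finite set of independent variables. Write $E'\sim E$ if $E'\ne E$ and the two share a variable. Suppose numbers $\theta_E\in(0,1)$ satisfy $\Pr[E]\le\theta_E\prod_{E'\sim E}(1-\theta_{E'})$ for all $E$. Then repeatedly resampling an event that occurs avoids all events, after at most $\sum_E\theta_E/(1-\theta_E)$ resamplings in expectation.

**Proof:** Let $N=\lceil(1+\sum_oy_o)/\alpha\rceil$, and round each $a_{ow}$ up to a positive multiple of $1/N$. Now $a_{ow}\le2\alpha$ and $\sum_oy_oa_{ow}\le1+\alpha$. Round each $y_o$ down to a multiple of $2^{-h}$, where $h=\lceil\log_2|O|\rceil$. This costs each group at most 1. Initialize $W_o=W$, and define the *load* of $w$ to be $\sum_{o:\,w\in W_o}y_oa_{ow}$.

For each $w$, fix a total order $\preceq_w$ on the options by nonincreasing $g_{ow}/a_{ow}$. Thus
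$$o'\preceq_w o\quad\text{implies}\quad g_{ow}\,a_{o'w}\le g_{o'w}\,a_{ow}. \tag{2}$$

There is one iteration for each $m=2^{-h},2^{-h+1},\dots,1/2$. At its start, every $y_o$ is a multiple of $m$ and every load is at most 2. Options with $y_o=0$ are ignored from then on, so $y_o\ge m$ below. Put $\nu=2\alpha m$, so that $m\,a_{ow}\le\nu$.

**The random step.** Within each group, pair up the options for which $y_o/m$ is odd, leaving at most one single option. Call the pairs and singles *blocks*. Each block $k$ gets an independent uniform sign $\xi_k$. The first option of the block changes by $m\xi_k$, and the second, if any, by $-m\xi_k$. Let $D_o$ denote the change in $y_o$. For $w\in W_o$ define
$$X_{ow}=\sum_{o'\preceq_w o,\ w\in W_{o'}}a_{o'w}D_{o'},\qquad\qquad f_o=\sum_{w\in W_o}g_{ow}\,|X_{ow}| .$$
The variable $X_{ow}$ has mean zero and variance at most $\sum_{o':\,w\in W_{o'}}m^2a_{o'w}^2\le2\nu$. Hence $\mathbf E f_o\le\sqrt{2\nu}$.

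Flipping $\xi_k$ changes $f_o$ by at most $2c_{ok}$, where
$$c_{ok}=m\sum_{o'\in k}\ \sum_{w\in W_o\cap W_{o'}:\ o'\preceq_w o}g_{ow}\,a_{o'w}.$$
These numbers satisfy
$$c_{ok}\le2\nu,\qquad\sum_kc_{ok}\le2,\qquad\sum_oc_{ok}\le4. \tag{3}$$
The first two bounds follow from $\sum_wg_{ow}\le1$, together with $m\,a_{o'w}\le\nu$ and the bound on the loads. The third is the reason for the order: by (2),
$$\sum_oc_{ok}\le\sum_{o'\in k}\sum_wg_{o'w}\sum_{o:\,w\in W_o}m\,a_{ow}\le4 .$$

**Choosing the signs.** For $\ell\ge0$, let $\nu_\ell=2^{-\ell}\nu$, $V_{o\ell}=\{k:c_{ok}>2\nu_\ell\}$ and $n_{o\ell}=|V_{o\ell}|$. By (3), $V_{o0}$ is empty, and
$$\nu_\ell\, n_{o\ell}\le1,\qquad\qquad\sum_{\ell\ge1}\nu_\ell\, n_{o\ell}\le\sum_kc_{ok}\le2. \tag{4}$$
Let $f_{o\ell}$ be the conditional expectation of $f_o$ given the signs in $V_{o\ell}$. Then $f_{o0}=\mathbf E f_o$, and $f_{o\ell}=f_o$ for large $\ell$.

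For each $\ell\ge1$ with $V_{o\ell}\ne V_{o,\ell-1}$, let $E_{o\ell}$ be the event that
$$f_{o\ell}-f_{o,\ell-1}>\tau_{o\ell}:=12\sqrt\nu\,\nu_\ell\, n_{o\ell}+8\sqrt{\nu_\ell\ln(1/\nu_\ell)} .$$
This event depends only on the signs in $V_{o\ell}$. Each sign in $V_{o\ell}\setminus V_{o,\ell-1}$ affects $f_{o\ell}$ by at most $8\nu_\ell$. Conditioning on the signs in $V_{o,\ell-1}$, and using bounded differences and (4), we get
$$\Pr[E_{o\ell}]\le\exp\Big(-\frac{\tau_{o\ell}^2}{32\,\nu_\ell^2\,n_{o\ell}}\Big)\le\nu_\ell^2\,e^{-4\nu n_{o\ell}} .$$

Take $\theta=\nu_\ell^2\le1/2$ for $E_{o\ell}$. By (3), a block lies in $V_{o\ell}$ for at most $2/\nu_\ell$ options $o$. So the values $\theta$ of all events involving a given block add up to at most $\sum_{\ell\ge1}2\nu_\ell=2\nu$. Since $1-\theta\ge e^{-2\theta}$, we have
$$\prod_{E'\sim E_{o\ell}}(1-\theta_{E'})\ge e^{-4\nu n_{o\ell}} .$$
The local lemma therefore gives signs that avoid all events. For these signs, (4) yields
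$$f_o\le\sqrt{2\nu}+\sum_{\ell\ge1}\tau_{o\ell}\le C_1\nu^{2/5}\quad\text{for every }o,$$
where $C_1$ is an absolute constant.

This step is efficient. There are at most $|O|^2$ events. Each $X_{ow}$ is a signed sum of polynomially bounded integer multiples of $m/N$, so $f_{o\ell}$ can be computed exactly by dynamic programming. The thresholds $\tau_{o\ell}$ may be replaced by rationals that are larger by a factor of at most 2.

**Trimming.** Apply the changes $D_o$, and delete $w$ from $W_o$ whenever $X_{ow}>\nu^{1/5}$. Each option loses worth at most $f_o/\nu^{1/5}\le C_1\nu^{1/5}$. For a resource $w$, consider the last option $o$ in the order $\preceq_w$ that keeps $w$, if there is one. The new load of $w$ is at most its old load plus $X_{ow}$, so it grows by at most $\nu^{1/5}$. All $y_o$ are now multiples of $2m$, and each group total has changed by at most $m$.

The values $\nu^{1/5}$ add up to at most $8\alpha^{1/5}$ over all iterations. So for large enough $C$ the loads never exceed $1+\epsilon\le2$, and (Q2) and (Q3) hold at the end. The values $m$ add up to less than 1, which gives (Q1). Finally, no step moves $y_o$ past an integer, so $0\le Y_o\le\lceil y_o\rceil$. □

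## 3 Scheduling on Unrelated Parallel Machines

We now prove Theorem 1.1. Scale so that $T=1$, and put $s_i=t_i-\kappa$. Let $\epsilon=\kappa/10$, take $\alpha=(\epsilon/C)^5$ from Theorem 2.3, and set
$$b=\frac{\epsilon}{32},\qquad\phi=\frac{\epsilon^2}{20},\qquad\eta=\epsilon\alpha,\qquad\gamma=10^{-6}\epsilon^4\eta,\qquad\mu=\eta\gamma .$$
We will obtain makespan at most $2-\epsilon\mu$. Note that $\epsilon\mu=10^{-6}\epsilon^7\alpha^2=c_0\kappa^{17}$ for an absolute constant $c_0$.

### 3.1 The linear program and the final rounding

A *fractional assignment* $x$ is nonnegative, is supported on admissible pairs, and has $\sum_ix_{ij}=1$ for all $j$. Define the *long mass* and the *short load* of machine $i$ by
$$\beta_i=\sum_{j\text{ long}}x_{ij},\qquad\qquad v_i=\sum_{j\text{ short}}p_{ij}x_{ij}.$$
Our LP has additional variables $x^u_{ij}$, for machines $u,i$ and short jobs $j$. They stand for the event that $u$ runs a long job and $j$ runs on $i$. We ask for a fractional assignment $x$ such that
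$$\beta_i\le1,\qquad v_i+t_i\beta_i\le1\qquad\text{for all }i; \tag{5}$$
$$0\le x^u_{ij}\le x_{ij},\qquad\sum_{i'}x^u_{i'j}=\beta_u\qquad\text{for all }u,i\text{ and short }j; \tag{6}$$
$$\sum_{j\text{ short}}p_{ij}x^u_{ij}\le\beta_u,\qquad\sum_{j\text{ short}}p_{uj}x^u_{uj}\le(1-t_u)\beta_u\qquad\text{for all }u,i. \tag{7}$$
A schedule of makespan at most 1 has at most one long job per machine, and satisfies these constraints with $x^u_{ij}=\beta_ux_{ij}$. So if the LP is infeasible, we report that $OPT>T$. Otherwise $x,\beta,v$ refer to a fixed solution from now on.

We will modify $x$, and then apply the rounding of Shmoys & Tardos [22] in the following form.

**Lemma 3.1** *Let $x'$ be a fractional assignment with long masses $\beta'_i\le1$ and short loads $v'_i$. We can find in polynomial time a schedule in which machine $i$ has load at most $1+v'_i+s_i\beta'_i$, and at most $s_i+v'_i$ if $\beta'_i=0$.*

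**Proof:** On each machine, sort the job fractions by nonincreasing processing time, and pour them into consecutive slots of mass 1. This is a fractional matching of the jobs into the slots, so there is an integral matching within its support. All long jobs lie in first slots.

On machine $i$, the job matched to any later slot is therefore short. Its processing time is at most the average of $\min\{p_{ij},s_i\}$ over the preceding slot. Hence the later slots contribute at most $v'_i+s_i\beta'_i$ in total. The first slot contributes at most 1, and at most $s_i$ if $\beta'_i=0$. □

Call machine $u$ *tight* if $\beta_u>0$ and $v_u\ge1-\gamma$. By (5), a tight machine has $\beta_u\le2\gamma$. These are the machines whose long mass we must concentrate.

### 3.2 Clustering the long jobs

We need the freedom to shift long mass between machines. Call machine $i$ *full* if $(1+\epsilon)\beta_i\ge1$. A tight machine is not full.

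Consider the long jobs only. Cancel cycles in the support of $x$, preserving the total at every job and machine, until the support is a forest. Root each tree at a job. Delete every edge of value less than $2b$ that joins a job to its parent machine. Call a remaining edge a *core edge* if its machine is full, and an *outlet* otherwise.

The long jobs, the full machines and the core edges form a forest. The top vertex of each of its components is a job, and no other job of the component has lost an edge.

In each component, list the jobs in preorder. Lay their outlets end to end on a line in this order, each as a segment whose length is its value. Cut the line into consecutive *clusters* of length exactly $b$, discarding a shorter remainder. The part of an outlet that lies in one cluster is an *option*. Let $y_o$ be the length of option $o$.

The options at machine $i$ have total length at most $\beta_i$. Since $2\gamma<b$, a tight machine retains only the edge to its parent, and so has at most two options.

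**Lemma 3.2** *Suppose the options are given capacities that add up to at least $(1+\epsilon/4)b$ in every cluster. Then the long jobs can be fractionally assigned along core edges and options, so that each full machine receives mass at most 1 and each option carries at most its capacity.*

**Proof:** For a set $Q$ of long jobs, let $N(Q)$ be its neighborhood along core edges. By the max-flow min-cut theorem, it suffices to show that the options of $Q$ have total capacity at least $d=|Q|-|N(Q)|$. We may assume that $Q\cup N(Q)$ is connected by core edges, and that $d\ge1$.

Let $k$ be the number of core edges from $N(Q)$ to children outside $Q$. Each has value at least $2b$. So the jobs of $Q$ send mass at most $|N(Q)|-2bk$ along core edges. They lost less than $2b$ to deletion. Hence their outlets have total length at least $d+2bk-2b$.

The set $Q\cup N(Q)$ is obtained from a complete rooted subtree by removing $k$ complete rooted subtrees. So the outlets of $Q$ occupy at most $k+1$ intervals of the line. Each interval is covered by whole clusters, except for a length of at most $2b$. These clusters have total length at least $d-4b$. Their capacity is at least $(1+\epsilon/4)(d-\epsilon/8)\ge d$. □

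### 3.3 Transfers of short jobs

For a tight machine $u$, a machine $w\ne u$ and a short job $j$, put
$$d_{uwj}=\lambda_u\,x_{uj}\,x^u_{wj}/\beta_u ,$$
where $\lambda_u$ is chosen below. Moving a fraction $d_{uwj}$ of each short job $j$ from $u$ to $w$ relieves $u$ of load $\omega_{uw}$ and adds load $A_{uw}$ to $w$, where
$$\omega_{uw}=\sum_jp_{uj}\,d_{uwj},\qquad\qquad A_{uw}=\sum_jp_{wj}\,d_{uwj}.$$
We set $\omega_{uu}=A_{uu}=0$. By (6) and (7),
$$\sum_w\omega_{uw}=\lambda_u\sum_{j\text{ short}}p_{uj}x_{uj}\Big(1-\frac{x^u_{uj}}{\beta_u}\Big)\ge\lambda_u\big(v_u-(1-t_u)\big)\ge\lambda_u(t_u-\gamma).$$
So we can choose $0<\lambda_u\le1-\epsilon$ such that
$$\sum_w\omega_{uw}=t_u-2\epsilon. \tag{8}$$
By (7), $A_{uw}\le1$. For every machine $w$, define its *exposure* $e_w=\sum_{u\text{ tight}}\beta_uA_{uw}$.

The LP solution already contains these transfers at rate $\beta_u$. The next lemma lets us replace this rate by any other small rates.

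**Lemma 3.3** *Let $\pi_{uw}\in[0,\epsilon]$ be given for all tight $u$ and all $w$, and put $I_w=\sum_u\pi_{uw}A_{uw}$. There is a fractional assignment of the short jobs whose loads satisfy*
$$v'_i\le1+(I_i-e_i)-\sum_w\pi_{iw}\omega_{iw}\quad\text{if $i$ is tight},\qquad\qquad v'_i=v_i+(I_i-e_i)\quad\text{otherwise}.$$

**Proof:** Starting from $x$, move the signed amount $(\pi_{uw}-\beta_u)d_{uwj}$ of job $j$ from $u$ to $w$, for all $u,w,j$. The negative contributions to the pair $(i,j)$ add up to at most
$$\epsilon\,x_{ij}+(1-\epsilon)\sum_ux_{uj}x^u_{ij}\le x_{ij}$$
by (6). So the result is a fractional assignment. For a tight machine $i$, (5) and (8) give $v_i+\beta_i\sum_w\omega_{iw}\le1$. The stated bounds follow. □

We now classify the tight machines.

- A tight machine $w$ is *fragile* if $e_w\le\gamma$.
- A pair $(u,w)$ is *risky* if $w$ is fragile and $A_{uw}\ge\eta$.
- A tight machine $u$ is *needy* if the values $\omega_{uw}$ of its risky pairs add up to more than $\epsilon$. Otherwise it is *plain*.

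### 3.4 Algorithm

**Step 1: Close some fragile machines.** Apply Lemma 2.2 with $q=\epsilon/4$, where $V$ is the set of tight machines and $F$ is the set of fragile ones. The weight of $(u,w)$ is $\omega_{uw}$ if $u$ is needy and the pair is risky, and is zero otherwise. The users are the clusters, and $y^r_u$ is the total length of the options of $u$ in cluster $r$.

A risky pair has $\omega_{uw}\le1\le A_{uw}/\eta$. So the sum in the hypothesis of Lemma 2.2 is at most $\beta_w+e_w/\eta$, and we may take $\Delta=2\gamma/\eta$. Call the machines in the resulting set $Z$ *closed*. For a needy machine $u$, let $\zeta_u$ be the sum of $\omega_{uw}$ over its risky pairs with $w\in Z$.

**Step 2: Choose provisional capacities.** Let $o$ be an option at machine $u$. We define a capacity $y'_o$ and, if $u$ is tight, a transfer rate $\rho_{ow}$ per unit of capacity. Rates that are not specified are zero.

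- If $u$ is not tight, let $y'_o=(1+\epsilon)y_o$.
- If $u$ is plain and not closed, let $y'_o=(1+\epsilon)y_o$. Let $\rho_{ow}=1-3\epsilon$ whenever $(u,w)$ is not risky.
- If $u$ is needy, is not closed, and has $\zeta_u\ge\phi$, let $y'_o=2\zeta_uy_o/\phi$. Let $\rho_{ow}=1/\zeta_u$ whenever $(u,w)$ is risky and $w\in Z$.
- In all other cases, let $y'_o=0$.

**Step 3: Concentrate.** Give each machine $w$ the budget
$$K_w=\begin{cases}\epsilon&\text{if $w$ is closed},\\ (1-2\epsilon)e_w+\epsilon\mu&\text{if $w$ is tight and not closed},\\ (1-2\epsilon)e_w+\epsilon\gamma&\text{if $w$ is not tight}.\end{cases}$$
Apply Theorem 2.3 to the options at tight machines that have $y'_o>0$. The groups are given by the clusters, and the resources are the machines. An option $o$ at $u$ has multiplicity $y'_o/\mu$, and
$$g_{ow}=\rho_{ow}\,\omega_{uw},\qquad\qquad a_{ow}=\mu\,\rho_{ow}A_{uw}/K_w .$$
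Its final capacity is $\mu Y_o$. All other options keep the capacity $y'_o$.

**Step 4: Assemble.** Assign the long jobs by Lemma 3.2, using the final capacities. Assign the short jobs by Lemma 3.3, using
$$\pi_{uw}=\sum_{o\text{ at }u:\ w\in W_o}\mu\,Y_o\,\rho_{ow}.$$
Round the resulting fractional assignment by Lemma 3.1.

### 3.5 Analysis

We first check that Steps 3 and 4 are well defined.

**Lemma 3.4** *The input of Step 3 satisfies the hypotheses of Theorem 2.3.*

**Proof:** We have $\sum_wg_{ow}\le1$ by (8) and the definition of $\zeta_u$. Next, $y'_o\rho_{ow}$ is at most $(1+\epsilon)(1-3\epsilon)y_o\le(1-2\epsilon)y_o$ at a plain machine, and at most $2y_o/\phi$ at a needy one. Needy machines send load only to closed machines. So the sum of $y'_o\rho_{ow}A_{uw}$ over all options is at most $(1-2\epsilon)e_w\le K_w$ if $w$ is not closed. If $w$ is closed, the sum is at most $2e_w/\phi\le2\gamma/\phi\le K_w$. This proves (1).

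To bound $a_{ow}$, we distinguish three cases.

- If $w$ is closed, then $a_{ow}\le\mu/(\phi\epsilon)\le\alpha$.
- If $w$ is not fragile, then $K_w\ge\epsilon\gamma$ and $\rho_{ow}\le1$. So $a_{ow}\le\mu/(\epsilon\gamma)=\alpha$.
- If $w$ is fragile and not closed, then $\rho_{ow}\le1$, and $\rho_{ow}>0$ only if $A_{uw}<\eta$. So $a_{ow}\le\mu\eta/(\epsilon\mu)=\alpha$. □

**Lemma 3.5** *The final capacities add up to at least $(1+\epsilon/4)b$ in every cluster.*

**Proof:** Fix a cluster, and let $P$ be the total length of its options at needy machines. Put $\Lambda=8\Delta=16\cdot10^{-6}\epsilon^4$. By Lemma 2.2, its options at closed machines have total length at most $qb+\Lambda$. So the first two cases of Step 2 contribute at least $(1+\epsilon)(b-P-qb-\Lambda)$.

We have $q(1-q)\epsilon/2\ge2\phi$. Hence, by Lemma 2.2 again, the sum of $y_o\zeta_u$ over the options at needy machines that are not closed is at least $2\phi P-\Lambda$. The terms with $\zeta_u<\phi$ account for at most $\phi P$. So the third case of Step 2 contributes at least $2P-2\Lambda/\phi$.

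The provisional capacities therefore add up to at least
$$(1+\epsilon)(1-q)b-4\Lambda/\phi\ge(1+\epsilon/2)b-4\Lambda/\phi .$$
By (Q1), Step 3 loses at most $2\mu$. Finally, $4\Lambda/\phi+2\mu\le0.002\,\epsilon^2\le\epsilon b/4$. □

For a tight machine $u$, let $B_u$ be the total final capacity of its options. This is a multiple of $\mu$, and it is zero if $u$ is closed. Since $u$ has at most two options,
$$B_u\le2\beta_u/\phi+2\mu\le6\gamma/\phi\le1,\qquad\qquad\pi_{uw}\le B_u/\phi\le6\gamma/\phi^2\le\epsilon .$$
So Lemma 3.3 applies in Step 4.

The new long mass $\beta'_i$ is at most $B_i$ on a tight machine, and at most $\min\{1,(1+\epsilon)\beta_i\}$ on any other machine. So Lemma 3.1 applies as well.

**Lemma 3.6** *Every machine has load at most $2-\epsilon\mu$ in the final schedule.*

**Proof:** By (Q2), $I_i\le(1+\epsilon)K_i$. Hence
$$I_i-e_i\le\begin{cases}2\epsilon&\text{if $i$ is closed},\\ 2\epsilon\mu&\text{if $i$ is tight and not closed},\\ 2\epsilon\gamma&\text{if $i$ is not tight}.\end{cases} \tag{9}$$
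Recall that $s_i=t_i-10\epsilon$. We combine (9) with Lemmas 3.1 and 3.3.

**Case 1: $\beta'_i=0$.** Here $v'_i\le1+2\epsilon$. The load is at most $s_i+v'_i\le2-8\epsilon$.

**Case 2: $\beta'_i>0$ and $i$ is not tight.** Then $\beta_i>0$, and so $1-v_i>\gamma$. By (5),
$$s_i\beta'_i\le(1+\epsilon)s_i\beta_i\le(1-9\epsilon)\,t_i\beta_i\le(1-9\epsilon)(1-v_i).$$
The load is at most
$$1+v_i+2\epsilon\gamma+(1-9\epsilon)(1-v_i)\le2-7\epsilon\gamma .$$

**Case 3: $\beta'_i>0$ and $i$ is tight.** Then $i$ is not closed, and $B_i\ge\mu$. Consider an option $o$ at $i$ that takes part in Step 3. If $i$ is plain, (8) gives
$$\sum_wg_{ow}\ge(1-3\epsilon)(t_i-3\epsilon)\ge t_i-6\epsilon .$$
If $i$ is needy, then $\sum_wg_{ow}=1$. In both cases, (Q3) gives $\sum_{w\in W_o}g_{ow}\ge t_i-7\epsilon$. Therefore $\sum_w\pi_{iw}\omega_{iw}\ge(t_i-7\epsilon)B_i$, and the load is at most
$$1+\big(1+2\epsilon\mu-(t_i-7\epsilon)B_i\big)+s_iB_i=2+2\epsilon\mu-3\epsilon B_i\le2-\epsilon\mu .$$
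This completes the proof. □

The total multiplicity in Step 3 is at most $1/\mu$ times the number of machines. So every step takes expected time polynomial in the input size and $1/\kappa$. This proves Theorem 1.1.

## 4 Unknown Optimum and Restricted Assignment

We now prove Corollary 1.2. Suppose we know a separation at every integer $T$ in some interval that contains $OPT$. The algorithm of Theorem 1.1 returns a schedule whenever $T\ge OPT$. Bisection therefore finds a target $T\le OPT$ at which it returns a schedule.

For (i), guess the largest processing time $p^*$ that is at most $OPT$, and forbid all pairs with larger times. This does not change $OPT$. If there is a long job, we may raise the common threshold to the smallest admissible time $t$ of a long job, and we guess this value too. These guesses determine the partition. They give a $\kappa$-separation at exactly those $T\ge p^*$ for which $T<2t$ and all remaining short times are at most $t-\kappa T$. This is an interval containing $OPT$.

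If there is no long job, we use the threshold $T$ itself. It is valid for all $T\ge p^*/(1-\kappa)$, and the sum of all finite processing times bounds the search. There are polynomially many guesses, and we output the best schedule found.

For (ii), consider any target $T\ge\max_jp_j$. The job sizes in $(T/2,T]$ cut $[T/2,T]$ into at most $k+1$ intervals, one of which has length at least $T/(2k+2)$. Taking its right endpoint as the threshold gives a separation with $\kappa=1/(2k+2)$. □

## 5 Discussion

We have shown that unrelated processing times, however widely they vary among the short jobs, do not force the factor 2 as long as no job crosses a gap below the long ones. We now describe the closest earlier work.

For general instances, Shchepin & Vakhania [21] improved the ratio of [15] to $2-1/m$ on $m$ machines, and Verschae & Wiese [24] showed that the configuration LP has integrality gap 2. Davies, Guruswami & Ren [8] study the tradeoff between the makespan and the fraction of scheduled jobs. Bamas et al. [4] relate ratios below 2 to the Santa Claus problem. They show that the two questions are equivalent for instances with two values, where a job may be long on one machine and short on another. Our definition of separation excludes such jobs.

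For restricted assignment, Svensson [23] proved that the configuration LP has gap below 2, and Jansen & Rohwedder [13] obtained the ratio $11/6+\epsilon$ in quasi-polynomial time. In polynomial time, Ebenlendr, Krčál & Sgall [9] achieve $7/4$ when each job has two eligible machines. They also show that no ratio below $3/2$ is possible unless $P=NP$, already with two job sizes. The result closest to ours is that of Chakrabarty, Khanna & Li [7], who beat 2 for two job sizes; better constants appear in [1, 4]. Corollary 1.2(ii) extends the ratio below 2 to any fixed number of sizes.

Several of our ingredients have a history.

- The gain in the Shmoys–Tardos rounding on machines with substantial long mass is exploited in [9].
- Clustering along a forest of large items goes back to Bansal & Sviridenko [5], and is also used in [7]. Lemma 3.2 is a nearly lossless variant, which we need because the gap may be narrow.
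- Rounding gradually with repeated use of the local lemma appears in [16, 10, 7].
- The stratification by influence in Theorem 2.3 adapts Harvey's argument [12] for matrices with bounded row and column sums.
- Partial service of configurations of very different sizes is studied in [3].
- The variables $x^u_{ij}$ come from one round of the Sherali–Adams construction [19]. Lifted relaxations have been used for max-min allocation in [2].

Three limitations should be stated plainly. First, our improvement over 2 is very small, and we have not optimized it. Second, unlike the dependent rounding of [11], our algorithm does not preserve the marginals of the LP solution, so it does not handle assignment costs. Third, the gap is essential to our proof. Rounding the processing times to create a gap of width $\kappa$ costs more than Theorem 1.1 recovers. In particular, whether restricted assignment with arbitrary sizes has a polynomial-time ratio bounded away from 2 is not settled here.
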